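# SPARSITY GUARANTEES FOR EXACT CONVEX REGULARIZATION OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close convex regularization can come to the sparsest solution of a standard-form linear program (LP) when one regularizer must serve all right-hand sides. For every constraint matrix and cost vector we construct a polyhedral convex regularizer with the following property. Whenever the LP has an optimal solution with at most $k\ge1$ nonzeros, the regularized solution is unique, solves the LP, and has at most $k(k+3)/2-1$ nonzeros. No condition is imposed on the matrix. For every $k$, this bound is the best possible for polyhedral regularizers, for convex regularizers with unique minimizers, and for all solution rules that are continuous in the right-hand side. No convex regularizer can in general keep all of its minimizers below $k(k+1)/2$ nonzeros. A regularizer that depends only on the matrix guarantees $k^2$ nonzeros for small regularization parameters, while a differentiable or separable one cannot in general guarantee any function of $k$. The constructions are not computationally efficient.

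**Key words.** linear programming, exact regularization, sparse solutions, continuous selections, topological degree

## 1. Introduction.

We study a solvable linear program in standard form,

$$\text{(P)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge0,$$

with $A\in\mathbb R^{m\times n}$, together with its regularization

$$(\mathrm P_\delta)\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ c^Tx+\delta\phi(x)\quad\text{subject to}\quad Ax=b,\ \ x\ge0.$$

By a *regularizer* we mean a convex function $\phi:\mathbb R^n\to\mathbb R$ with compact level sets. Let $\mathcal S$ be the solution set of (P), and let $\mathcal S_\phi$ be the set of minimizers of $\phi$ over $\mathcal S$. Extending work of Mangasarian and Meyer [MM79], Friedlander [Fri05] proved that every regularizer, differentiable or not, is exact: the solution set of $(\mathrm P_\delta)$ equals $\mathcal S_\phi$ for all sufficiently small $\delta>0$. (See also [FT07, Theorem 2.1].)

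The application in [Fri05] is to sparsity. The $\ell_1$ norm reduces the number of nonzeros $\|x\|_0$ on most of the test problems there, though not on all. Since the theorem admits every convex regularizer, it is natural to ask what the best one can do. *If (P) has an optimal solution with $k$ nonzeros, how few nonzeros can exact convex regularization guarantee?*

The question is trivial if $\phi$ may depend on all the data, since we could take the distance to a sparsest solution. We therefore require one $\phi$ to serve every $b$. Like the column weights in a weighted $\ell_1$ norm, it may be adapted to $A$. The answer is governed by

$$f(k)=\frac{k(k+1)}2+(k-1),\qquad k\ge1,$$

whose first values are $1,4,8,13$. Neither $m$ nor $n$ appears.

- A polyhedral regularizer that depends on $(A,c)$ guarantees $f(k)$ nonzeros (Theorem 3.1). One that depends on $A$ alone guarantees $k^2$ (Theorem 3.2).
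- For suitable $A$, the bound $f(k)$ cannot be lowered by a polyhedral regularizer, by a regularizer with unique minimizers, or by any rule continuous in $b$. For arbitrary regularizers we prove the lower bound $k(k+1)/2$ (Theorem 4.1).
- Regularizers that depend on $A$ alone and are differentiable or separable can be forced to give $m$ nonzeros when $k=2$ (Theorem 4.4). The extension in [Fri05] to nondifferentiable functions is thus essential to Theorem 3.2.

When $\mathcal S_\phi$ is not a singleton, we count its densest point. An interior-point method that converges to the relative interior of the solution set returns such a point.

Recent work on exact regularization concerns the size of the threshold for $\delta$ [GN24, FKPS25]. The classical sparsity guarantees for the $\ell_1$ norm give exact recovery, but they need incoherence, restricted isometry, or neighborliness of $A$ [DE03, CT05, DT05]. Representer theorems [BCD+19] need no such hypothesis, but their bounds grow with the number of equations. The closest question that we know of is that of Traonmilin, Gribonval, and Vaiter [TGV21]. They seek the best convex regularizer chosen independently of the matrix, and show that $\ell_1$ is optimal for criteria based on restricted isometry. They mention dependence on the matrix as an alternative. We know of no earlier bound for convex regularization that holds for every matrix and depends only on $k$.

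The idea that a prescribed continuous map can be made the solution map of a convex program comes from inverse parametric programming [BDN08, HGL15]. The regularizer of Theorem 3.2 is built like an atomic norm [CRPW12], with atoms adapted to $A$.

## 2. Preliminaries.

Write $[n]=\{1,\dots,n\}$, and let $\mathbf 1$ be a vector of ones. For $B\subseteq[n]$, define

$$X(b,B)=\{x\ge0\mid Ax=b,\ \operatorname{supp}x\subseteq B\},\qquad \operatorname{cone}(B)=\{b\mid X(b,B)\ne\emptyset\}.$$

Let $y$ be an optimal dual solution of (P), and let $B=\{j\mid (A^Ty)_j=c_j\}$. By complementary slackness,

$$X(b',B)\text{ is the solution set of the LP with right-hand side }b',\text{ for every }b'\in\operatorname{cone}(B).\tag{2.1}$$

In particular, $\mathcal S=X(b,B)$.

**2.1. Lexicographic objectives.** It is classical that ordered linear objectives can be merged into one; see, e.g., [SS83]. We need a version that is uniform in the right-hand side.

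LEMMA 2.1. *Let $E$ have $N$ columns, let $g_1,\dots,g_s$ span $\mathbb R^N$, and put $g=\sum_i\epsilon^{i-1}g_i$. For all sufficiently small $\epsilon>0$, the following holds for every $e$ and every $J\subseteq[N]$. If $z$ lexicographically minimizes $(g_1^Tz,\dots,g_s^Tz)$ over $\{z\ge0\mid Ez=e,\ z_J=0\}$, then $z$ is the unique minimizer of $g^Tz$ over that set.*

*Proof.* A circuit is a nonzero vector of minimal support in $\ker E$. There are finitely many up to scaling. Hence, for small $\epsilon$ and every circuit $d$, the number $g^Td$ has the sign of the first nonzero $g_i^Td$.

Let $z'\ne z$ be feasible. Then $z'-z$ is a sum of circuits that conform to it in sign [Roc69]. For each such circuit $d$, the point $z+d$ lies coordinatewise between $z$ and $z'$, and so is feasible. Lexicographic optimality gives $g^Td>0$. Summing gives $g^Tz'>g^Tz$. □

The next lemma turns a lexicographic LP in auxiliary variables into a regularizer.

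LEMMA 2.2. *Let $K=\{z\in\mathbb R^N_+\mid Ez=0\}$, and let $L\in\mathbb R^{n\times N}$ and $g_1,g_2\in\mathbb R^N$ be nonnegative. There is a polyhedral regularizer $\phi$, uniquely minimized at $0$, with the following property. Whenever*

$$Z(b,B)=\{z\in K\mid Lz\in X(b,B)\}$$

*is nonempty, $\phi$ has a unique minimizer over $X(b,B)$. This minimizer is $Lz^*$, where $z^*$ is a vertex of $Z(b,B)$ that lexicographically minimizes $(g_1^Tz,g_2^Tz)$.*

*Proof.* Introduce $u\in\mathbb R^n_+$, and consider the constraints $z\in K$ and $u+Lz\in X(b,B)$. Because $L\ge0$, the condition on the support only fixes some variables at zero. Minimize lexicographically $\mathbf 1^Tu$, then $g_1^Tz$, then $g_2^Tz$, and then each coordinate of $(u,z)$.

These objectives are nonnegative, so a minimizer exists whenever the constraints are feasible. It is unique and is a vertex, and it has $u=0$ if $Z(b,B)\ne\emptyset$. By Lemma 2.1, it is the unique minimizer of a single objective $g>0$ that does not depend on $b$ or $B$. Therefore

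$$\phi_0(x)=\min\{g^T(u,z)\mid u\ge0,\ z\in K,\ u+Lz=x\}$$

has the required minimizers.

The function $\phi_0$ is finite, convex, and polyhedral on $\mathbb R^n_+$. It vanishes at $0$ and is at least $\alpha\|x\|_1$ for some $\alpha>0$. Let $\Lambda\ge\alpha$ be a Lipschitz constant for $\phi_0$ in the $\ell_1$ norm, and set

$$\phi(x)=\min_{x'\ge0}\ \phi_0(x')+\Lambda\|x-x'\|_1.$$

Then $\phi$ is finite, convex, and polyhedral, agrees with $\phi_0$ on $\mathbb R^n_+$, and is at least $\alpha\|x\|_1$. □

**2.2. Cells.** Fix a finite set $\mathcal H$ of linear functionals on $\mathbb R^m$. We require that it contain the coordinate functionals, and that each $\operatorname{cone}(B)$ be defined by some of the inequalities $h\ge0$, $h\in\mathcal H$. The *cell* of $b$ is

$$C(b)=\{b'\mid \text{for each }h\in\mathcal H,\ h(b')\text{ is zero or has the sign of }h(b)\}.$$

There are finitely many cells, and $C(0)=\{0\}$. If $b'\in C(b)$, then $C(b')\subseteq C(b)$, and the dimension drops unless $b$ and $b'$ have the same signs under $\mathcal H$. By the choice of $\mathcal H$,

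$$b\in\operatorname{cone}(B)\quad\Longrightarrow\quad C(b)\subseteq\operatorname{cone}(B).\tag{2.2}$$

For each nonzero cell $C$, fix a point $\beta_C$ with $C(\beta_C)=C$. The following lemma is a form of the known fact that barycentric subdivision preserves polytopality [ES74].

LEMMA 2.3. *There are weights $\omega_C>0$ such that, for each $b\ne0$, the problem*

$$\underset{\lambda\ge0}{\text{minimize}}\ \ \sum_C\omega_C\lambda_C\quad\text{subject to}\quad\sum_C\lambda_C\beta_C=b$$

*has a unique solution $\lambda^*$. Its support is a chain of nonzero cells $C_1\subsetneq\dots\subsetneq C_d=C(b)$.*

*Proof.* Put $\nu(b)=\sum_{h\in\mathcal H}|h(b)|$, which is a norm. Every feasible $\lambda$ satisfies $\sum_C\lambda_C\nu(\beta_C)\ge\nu(b)$. Equality holds exactly when there is no cancellation under any $h$, that is, when all the cells used lie in $C(b)$. Call such a representation of $b$ *conforming*.

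Let $t>0$ be the largest number for which $b'=b-t\beta_{C(b)}$ lies in $C(b)$. Then $\dim C(b')<\dim C(b)$. Repeating this step until the remainder vanishes gives a conforming representation $\lambda^*$ supported on a chain.

Now minimize $\sum_C\lambda_C\nu(\beta_C)$, and then maximize the $\lambda_C$ one at a time, in a fixed order of nonincreasing dimension. The first objective selects the conforming representations. These use only $C(b)$ and cells of smaller dimension, and they have $\lambda_{C(b)}\le t$. If equality holds, the remaining terms represent $b'$ without cancellation, and so are conforming for $b'$. By induction on the dimension, $\lambda^*$ is the lexicographic optimum. Lemma 2.1 supplies the weights, which are positive for small $\epsilon$. □

## 3. Main result.

We begin with a fixed cost vector. In this case the regularization is exact for every value of the parameter.

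THEOREM 3.1. *For every $A$ and $c$ there is a polyhedral regularizer $\phi$ such that the following holds for all $b$, all $k\ge1$, and all $\delta>0$. If (P) has an optimal solution with at most $k$ nonzeros, then $(\mathrm P_\delta)$ has a unique solution. This solution is independent of $\delta$, solves (P), and has at most $f(k)$ nonzeros.*

*Proof.* We may assume that the dual of (P) is feasible, so that (P) is solvable for all $b\in\operatorname{cone}([n])$.

*Step 1: the regularizer.* For each nonzero cell $C\subseteq\operatorname{cone}([n])$, choose a sparsest optimal solution $x^C$ for the right-hand side $\beta_C$. Let $\tau_C$ be its support, and fix $M>\max_C\|x^C\|_1$.

The vector $z$ consists of nonnegative variables $\lambda_C$, $s_C$, and $w^C\in\mathbb R^{\tau_C}$ for these cells, where $w^C$ is regarded as a vector in $\mathbb R^n$. Define $K$ by

$$\sum_CAw^C=\sum_C\lambda_C\beta_C,\qquad \mathbf 1^Tw^C+s_C=M\lambda_C\quad\text{for each }C.\tag{3.1}$$

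Let $\phi$ be given by Lemma 2.2 with

$$Lz=\sum_Cw^C,\qquad g_1^Tz=\sum_C\omega_C\lambda_C,\qquad g_2^Tz=\sum_C\mathbf 1^Tw^C.$$

If $b=0$, the solution of $(\mathrm P_\delta)$ is $0$. Let $b\ne0$ be as in the theorem, and take $\lambda^*$ and $C_1,\dots,C_d$ from Lemma 2.3. By (2.2), these cells lie in $\operatorname{cone}([n])$. We abbreviate the index $C_i$ to $i$. The choice

$$\lambda=\lambda^*,\qquad w^C=\lambda^*_Cx^C\tag{3.2}$$

defines a point of $Z(b,[n])$. By Lemma 2.3, the objective $g_1$ therefore forces $\lambda=\lambda^*$ at $z^*$. Then (3.1) forces $w^C=0$ off the chain. The unique minimizer of $\phi$ over the feasible set of (P) is thus $x=\sum_{i=1}^dw^i$, where the $w^i$ are components of $z^*$.

*Step 2: optimality.* Let $B$ be as in (2.1), and let $\sigma\subseteq B$ be the support of an optimal solution with $|\sigma|\le k$. By (2.2), every $C_i$ lies in $\operatorname{cone}(\sigma)$. Together with (2.1), this gives

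$$d\le k,\qquad \tau_i\subseteq B,\qquad|\tau_i|\le k.$$

Hence $x$ is supported in $B$ and solves (P). It is also the unique feasible minimizer of $\phi$, so it is the unique solution of $(\mathrm P_\delta)$ for every $\delta>0$.

*Step 3: sparsity.* Let $V_i$ be the span of the columns of $A$ indexed by $\tau_i$. Since $\beta_i\in\operatorname{cone}(\tau_i)$, we have $C_i\subseteq V_i$ by (2.2). For $i\ge2$, it follows that $V_i\cap V_{i-1}$ contains $C_{i-1}$, whose dimension is at least $i-1$. Consequently

$$r:=\dim(V_1+\dots+V_d)\le\sum_{i=1}^d(k-i+1)\le\frac{k(k+1)}2.$$

The components $(w^i,s_i)_{i\le d}$ of $z^*$ form a vertex of the set of nonnegative solutions of

$$\sum_iAw^i=b,\qquad\mathbf 1^Tw^i+s_i=M\lambda_i^*\quad(i=1,\dots,d).$$

This system has rank at most $r+d$, so at most $r+d$ components are positive. At least one of them is a slack $s_i$. Otherwise $g_2^Tz^*=M\sum_i\lambda_i^*$, which exceeds the value of $g_2$ at (3.2). Therefore $\|x\|_0\le r+d-1\le f(k)$. □

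The same cells give a regularizer that serves all cost vectors at once.

THEOREM 3.2. *For every $A$ there is a polyhedral regularizer $\phi$ such that the following holds for all $b$ and $c$. If (P) has an optimal solution with at most $k$ nonzeros, then $\mathcal S_\phi$ is a single point with at most $k^2$ nonzeros. This point is the unique solution of $(\mathrm P_\delta)$ for all sufficiently small $\delta>0$.*

*Proof.* Take a variable $z_{C,\xi}\ge0$ for each nonzero cell $C$ and each vertex $\xi$ of $X(\beta_C,[n])$. Apply Lemma 2.2 with $K$ the whole orthant and

$$Lz=\sum z_{C,\xi}\,\xi,\qquad g_1^Tz=\sum\omega_Cz_{C,\xi},\qquad g_2^Tz=\sum\|\xi\|_0\,z_{C,\xi}.$$

The case $b=0$ is immediate. Otherwise let $B$, $\sigma$, $\lambda^*$, and $C_1,\dots,C_d$ be as in the previous proof, so that $\mathcal S=X(b,B)$ and $d\le k$. Since $\beta_i\in\operatorname{cone}(\sigma)$, the polyhedron $X(\beta_i,[n])$ has a vertex supported in $\sigma$.

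By Lemma 2.3, the minimizers of $g_1$ over $Z(b,B)$ are exactly the vectors that distribute each $\lambda_i^*$ among the vertices of $X(\beta_i,B)$. They form a product of $d$ simplices. The vertex $z^*$ uses one $\xi$ from each factor, and the objective $g_2$ ensures that $\|\xi\|_0\le|\sigma|\le k$. Hence $\|Lz^*\|_0\le dk\le k^2$. The last assertion is the exactness theorem quoted in §1. □

## 4. Lower bounds.

The term $k(k+1)/2$ in $f(k)$ arose as a rank, and the term $k-1$ from the extra constraints in (3.1). We now show that a continuous rule must pay both. The first is forced because small changes in $b$ cannot remove nonzeros. The second is forced by a degree argument.

THEOREM 4.1. *For each $k\ge1$ there is a matrix $A$ with the following properties, where $c=0$ and $D=\{Az\mid z\ge0,\ \|z\|_0\le k\}$.*

(a) *Every continuous map $x:D\to\mathbb R^n$ with $Ax(b)=b$ has $\|x(b)\|_0\ge f(k)$ for some $b\in D$.*

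(b) *Let $\phi$ be a regularizer that is polyhedral, or for which $\mathcal S_\phi$ is a singleton for each $b\in D$. Then, for some $b\in D$, the set $\mathcal S_\phi$ contains a point with at least $f(k)$ nonzeros.*

(c) *For every regularizer $\phi$ there is a $b\in D$ for which $\mathcal S_\phi$ contains a point with at least $k(k+1)/2$ nonzeros.*

For $k=1$, take $A=[1]$. In §§4.1–4.2 we assume $k\ge2$ and put

$$R_j=\sum_{i=1}^j(k-i+1),\qquad\text{so that}\qquad f(k)=R_k+k-1=R_{k-1}+k.$$

**4.1. A tree of blocks.** We first choose a basis of $\mathbb R^k$ in general position.

LEMMA 4.2. *There are a basis $r_1,\dots,r_k$ of $\mathbb R^k$ and a number $\theta\in(0,\frac12)$ with the following properties, where $F_J=\operatorname{span}\{r_j\mid j\in J\}$ and $F_j=F_{[j]}$.*

(i) *$\|r_j-\mathbf 1\|_\infty\le\theta/2$ for all $j$.*

(ii) *Every nonzero $p\in F_J$ has $\|p\|_0\ge k-|J|+1$.*

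(iii) *If $1\le j<k$, the vectors $p\in F_j$ and $p'\in F_{j+1}$ are nonzero, and $\|p+p'-\mathbf 1\|_\infty\le\theta$, then $\|p\|_0+\|p'\|_0\ge2k-j$.*

*Proof.* For distinct positive $t_1,\dots,t_k$ and $i\in T\subseteq[k]$, let

$$\gamma_{T,i}=\prod_{l\in T\setminus\{i\}}(t_i-t_l)^{-1}.$$

If $\emptyset\ne I\subsetneq T$, then $\sum_{i\in I}\gamma_{T,i}$ is a nonzero rational function of $t$. Indeed, for $i\in I$ and $l\in T\setminus I$, exactly one term has a pole along $t_i=t_l$. Choose $t$ so that none of these sums vanishes. Then choose $\theta\in(0,\frac12)$ so that

$$\theta\sum_{i\in I}|\gamma_{T,i}|<\Big|\sum_{i\in I}\gamma_{T,i}\Big|\qquad\text{whenever }\emptyset\ne I\subsetneq T\subseteq[k].\tag{4.1}$$

Let $r_j$ have entries $(1+\eta t_i)^{j-1}$, with $\eta>0$ small enough for (i). By Descartes' rule of signs, a nonzero polynomial with at most $|J|$ monomials has at most $|J|-1$ positive roots. This proves linear independence and (ii).

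For (iii), the zero sets of $p$ and $p'$ are disjoint because $\theta<1$. By (ii), they have at most $j-1$ and $j$ elements, respectively. Suppose that their union contains a set $T$ with $j+1$ elements. Then $I=\{i\in T\mid p_i'=0\}$ is a nonempty proper subset of $T$. The entries of $p$ are the values at the $t_i$ of a polynomial of degree less than $j$, so its divided difference on $T$ vanishes:

$$0=\sum_{i\in T}\gamma_{T,i}\,p_i=\sum_{i\in I}\gamma_{T,i}\,(p_i+p_i').$$

This contradicts (4.1). The two vectors therefore have at most $j$ zeros in total. □

Take a rooted tree of depth $k$, with the root at depth $0$. Each node of depth less than $k$ has $f(k)$ children *of type $J$* for every nonempty $J\subsetneq[k]$. Write $J(w)$ for the type of a node $w$, and $T(w)$ for the set consisting of $w$ and its descendants.

The vector $x$ has one block $x_v\in\mathbb R^k$ for each node $v$. For a set $U$ of nodes, put $x_U=\sum_{v\in U}x_v$. The blocks in $U$ contain at least $\|x_U\|_0$ nonzeros, a fact that we use throughout.

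Let $\Pi_J$ be a matrix with kernel $F_J$. We define $Ax$ to be the list of vectors

$$\sum_vx_v\qquad\text{and}\qquad\Pi_{J(w)}\,x_{T(w)}\quad\text{for each node }w\text{ other than the root}.$$

Let $b(v,q)$ be the image under $A$ of the vector with $q$ in block $v$ and zeros elsewhere. It lies in $D$ when $q\ge0$. The equation $Ax=b(v,q)$ says that all the blocks sum to $q$ and that, for each $w$ other than the root,

$$x_{T(w)}\in\begin{cases}q+F_{J(w)}&\text{if }v\in T(w),\\ F_{J(w)}&\text{otherwise.}\end{cases}\tag{4.2}$$

Moreover,

$$b(w,q)=b(v,q)\quad\text{if }w\text{ is a child of }v\text{ and }q\in F_{J(w)}.\tag{4.3}$$

The next lemma repeatedly moves $b$ into a part of the tree that the rule has not yet used. This device is familiar from lower bounds for online algorithms; cf. [IW91].

LEMMA 4.3. *Let $x:D\to\mathbb R^n$ be continuous, with $Ax(b)=b$ and $\|x(b)\|_0<f(k)$ on $D$. If $|J|=j\ge1$, the node $v$ has depth at most $j$, and $0\le q\in F_J$, then*

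$$\|x(b(v,q))\|_0<R_j+k-1.$$

*Proof.* We use downward induction on $j$. The case $j=k$ is the hypothesis.

Let $j<k$. Among the $f(k)$ children of $v$ of type $J$, there is one, say $w$, such that $x(b(v,q))$ vanishes on every block in $T(w)$. Choose $i\notin J$, and put $x^s=x(b(w,q+sr_i))$.

By (4.3) and continuity, every nonzero entry of $x(b(v,q))$ remains nonzero in $x^s$ for small $s>0$. By (4.2), $x^s_{T(w)}$ is a nonzero element of $F_{J\cup\{i\}}$. Lemma 4.2(ii) therefore gives at least $k-j$ further nonzeros. By induction,

$$\|x(b(v,q))\|_0+k-j\le\|x^s\|_0<R_{j+1}+k-1.$$

Since $R_{j+1}=R_j+k-j$, the result follows. □

**4.2. Proof of Theorem 4.1.**

*Part (a).* Suppose that $\|x(b)\|_0<f(k)$ on $D$. Put $\epsilon=\theta/(2k)$ and $\Delta_j=\operatorname{conv}\{r_1,\dots,r_j\}$. Boundaries of simplices are taken relative to their affine hulls.

For $j=1,\dots,k$, we construct a node $v_j$ of depth $j-1$ and pairwise disjoint sets of nodes $U_1,\dots,U_{j-1}$, all disjoint from $T(v_j)$, with two properties.

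**(A$_j$)** If $v\in T(v_j)$, $q\in\mathbb R^k$, and $Ax=b(v,q)$, then $x_{U_i}\in F_i$ for all $i<j$.

**(B$_j$)** The map $H_j:\Delta_j\to\mathbb R^{j-1}$ given by

$$H_j(q)=\big(\|x_{U_i}\|_\infty-\epsilon\big)_{i<j},\qquad x=x(b(v_j,q)),$$

has no zero on $\partial\Delta_j$ and has nonzero Brouwer degree at $0$.

Let $v_1$ be the root. Then (A$_1$) is vacuous, and we regard the single point of $\Delta_1$ as a zero of degree one. Assume that the construction has reached some $j<k$.

*Step 1: choice of $U_j$.* Take two children $u,u'$ of $v_j$ of type $[j]$. Let $W=T(u)$, and let $W'$ consist of all nodes outside $W\cup U_1\cup\dots\cup U_{j-1}$. Thus $T(u')\subseteq W'$.

Let $q$ be a zero of $H_j$, and let $x=x(b(v_j,q))$. By (A$_j$) and Lemma 4.2(ii), the sets $U_i$ with $i<j$ account for at least $R_{j-1}$ nonzeros. Both $x_W$ and $x_{W'}$ lie in $F_j$, by (4.2) and the identity

$$x_W+x_{W'}=q-\sum_{i<j}x_{U_i}.$$

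The same identity gives

$$\|x_W+x_{W'}-\mathbf 1\|_\infty\le\theta/2+(j-1)\epsilon\le\theta.\tag{4.4}$$

If $x_W$ and $x_{W'}$ were both nonzero, Lemma 4.2(iii) would give

$$\|x\|_0\ge R_{j-1}+2k-j=R_j+k-1,\tag{4.5}$$

contrary to Lemma 4.3. Hence exactly one of them is nonzero, and its $\ell_\infty$ norm is at least $1-\theta>\epsilon$.

This splits the zero set of $H_j$ into two disjoint compact sets. By additivity of the degree, $H_j$ has nonzero local degree at one of them, which we call $Y$. Let $U_j$ be whichever of $W,W'$ has nonzero sum on $Y$. Put $v_{j+1}=u'$ if $U_j=W$, and $v_{j+1}=u$ if $U_j=W'$. In both cases $U_j$ is disjoint from $T(v_{j+1})$.

*Step 2: property* (A$_{j+1}$). Let $v\in T(v_{j+1})$ and $Ax=b(v,q)$. The indices $i<j$ are covered by (A$_j$). If $U_j=W$, then $v\notin T(u)$, and (4.2) gives $x_W\in F_j$. If $U_j=W'$, then $v\in T(u)$, and (4.2) gives

$$x_{W'}=(q-x_W)-\sum_{i<j}x_{U_i}\in F_j.$$

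*Step 3: property* (B$_{j+1}$). We determine the points of $\partial\Delta_{j+1}$ that $H_{j+1}$ sends into the ray $\{0\}^{j-1}\times[0,\infty)$.

On the facet $\Delta_j$, the first $j-1$ components of $H_{j+1}$ agree with $H_j$, by (4.3). By Step 1, the points of this facet that are sent into the ray are exactly those of $Y$, and the last component is positive there.

Now suppose that $q\in\partial\Delta_{j+1}\setminus\Delta_j$ is sent into the ray. Let $x=x(b(v_{j+1},q))$, and put

$$p=x_{U_j},\qquad p'=q-\sum_{i\le j}x_{U_i}.$$

Then $p\in F_j$ and $\|p\|_\infty\ge\epsilon$. The vector $p'$ is the sum of the blocks outside $U_1\cup\dots\cup U_j$. It lies in $F_{j+1}$, and it is nonzero because $q\notin F_j$. As in (4.4), we have $\|p+p'-\mathbf 1\|_\infty\le\theta$, so (4.5) holds again. But $q$ lies on a facet of $\Delta_{j+1}$, and hence in some $F_J$ with $|J|=j$, while $v_{j+1}$ has depth $j$. This contradicts Lemma 4.3.

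It follows that $H_{j+1}$ has no zero on $\partial\Delta_{j+1}$. If $j=1$, we have shown that $H_2(r_1)>0>H_2(r_2)$, so the degree is nonzero. If $j\ge2$, the degree equals that of the map

$$H_{j+1}/\|H_{j+1}\|_2:\ \partial\Delta_{j+1}\to\mathbb S^{j-1}.$$

This can be computed locally at the preimage of $(0,\dots,0,1)$. That preimage is $Y$, which lies in the relative interior of $\Delta_j$. Near $Y$, and in the chart $y\mapsto(y_1,\dots,y_{j-1})/y_j$, the map is $H_j$ multiplied by a positive function. Its local degree is therefore nonzero, which proves (B$_{j+1}$).

*Step 4: conclusion.* By (B$_k$), the map $H_k$ has a zero $q$. At $x=x(b(v_k,q))$, the sets $U_1,\dots,U_{k-1}$ account for at least $R_{k-1}$ nonzeros. The sum of the other blocks is within $\theta$ of $\mathbf 1$, as in (4.4), so they account for at least $k$ more. Thus $\|x\|_0\ge R_{k-1}+k=f(k)$, a contradiction.

*Part (b).* We use Hoffman's theorem [Hof52]: for a fixed matrix $G$, the nonempty polyhedra $\{x\mid Gx\le h\}$ depend Lipschitz continuously on $h$ in the Hausdorff distance.

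Our feasible sets are compact, because the sum of the blocks is prescribed. Hence the minimum value of $\phi$ is continuous in $b\in D$, and the map $b\mapsto\mathcal S_\phi(b)$ is locally bounded and has a closed graph. If this map is single-valued, it is continuous, and (a) applies.

If $\phi$ is polyhedral, then $\mathcal S_\phi(b)$ is a polyhedron with a fixed matrix and a right-hand side that is continuous in $b$. It is therefore continuous in the Hausdorff distance. Its point of least Euclidean norm is then continuous in $b$, and (a) applies again.

*Part (c).* Suppose that all points of $\mathcal S_\phi(b)$ have fewer than $R_k$ nonzeros, for every $b\in D$. Since $\mathcal S_\phi(b)$ is a convex subset of $\mathbb R^n_+$, the union of their supports also has fewer than $R_k\le f(k)$ elements.

We construct nodes $v_j$ of depth $j-1$ and vectors $0\le q_j\in F_j$ such that every point of $\mathcal S_\phi(b(v_j,q_j))$ has at least $R_j$ nonzeros. For $j=1$, take the root and $q_1=r_1$.

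Given $v_j$ and $q_j$ with $j<k$, choose a child $v_{j+1}$ of type $[j]$ on whose subtree all these points vanish. Put $q_{j+1}=q_j+sr_{j+1}$. For small $s>0$, every point of $\mathcal S_\phi(b(v_{j+1},q_{j+1}))$ has at least $R_j$ nonzeros outside $T(v_{j+1})$. Otherwise, by (4.3) and the closed graph, a limit as $s\to0$ would be a point of $\mathcal S_\phi(b(v_j,q_j))$ with fewer than $R_j$ nonzeros. By (4.2) and Lemma 4.2(ii), every such point also has at least $k-j$ nonzeros inside $T(v_{j+1})$. This completes the induction, and the case $j=k$ is a contradiction. □

**4.3. Differentiable and separable regularizers.** Call $\phi$ *separable* if it is a sum of convex functions of single coordinates. Weighted $\ell_1$ norms and elastic nets are examples. It is known that a convex function cannot prefer all the vertices of a simplex to its centroid; see, e.g., [LRS16, §4]. We apply this observation to a simplex that passes through the relative interior of the feasible set.

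THEOREM 4.4. *For each $m\ge2$ there is an $A\in\mathbb R^{m\times2m}$ with the following property. For every differentiable or separable regularizer $\phi$, there are $b$ and $c$ such that (P) has an optimal solution with two nonzeros, while $\mathcal S_\phi$ contains a point with at least $m$ nonzeros.*

*Proof.* Write $x=(x^+,x^-)\in\mathbb R^m_+\times\mathbb R^m_+$. For $t>0$, impose the $m$ equations

$$x_j^+-x_j^-=x_1^+-x_1^-\quad(j=2,\dots,m),\qquad\mathbf 1^Tx^++\mathbf 1^Tx^-=2t.$$

The feasible set is the convex hull of the points

$$v_i=t(e_i,e_i)\quad(i\in[m]),\qquad w^+=\tfrac{2t}m(\mathbf 1,0),\qquad w^-=\tfrac{2t}m(0,\mathbf 1).$$

Choose $t$ so that each directional derivative $\phi'(v_i;\cdot)$ agrees with a linear function on the feasible directions at $v_i$. If $\phi$ is differentiable, any $t$ will do. If $\phi$ is separable, take a $t$ at which all its components are differentiable, and note that coordinates that vanish at $v_i$ can only increase.

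Suppose that the conclusion fails for this $b$. The segment $[v_i,w^+]$ is the face on which $x_j^-=0$ for all $j\ne i$, so it equals $\mathcal S$ for some $c$. All its points except $v_i$ have at least $m$ nonzeros. Hence $v_i$ minimizes $\phi$ on this segment, and likewise on $[v_i,w^-]$. Thus $\phi'(v_i;w^\pm-v_i)\ge0$.

Put

$$\bar v=\tfrac12(w^++w^-)=\tfrac1m\textstyle\sum_iv_i.$$

Linearity gives $\phi'(v_i;\bar v-v_i)\ge0$, so $\phi(\bar v)\ge\phi(v_i)$ for all $i$. The convex function $\phi$ therefore attains its maximum over $\operatorname{conv}\{v_1,\dots,v_m\}$ at the centroid, and is constant on that simplex.

It follows that the derivative of $\phi$ at $v_1$ is nonnegative toward each $v_i$ and toward $w^\pm$. By linearity, $v_1$ minimizes $\phi$ over the feasible set, and so does $\bar v$. For $c=0$, the set $\mathcal S_\phi$ thus contains a point with $2m$ nonzeros, a contradiction. □

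## 5. Discussion.

The solution in Theorem 3.1 is continuous in $b$, since it is the unique minimizer of a polyhedral function under linear constraints. Theorems 3.1 and 4.1(a) therefore determine exactly how much sparsity is lost, in the worst case, by requiring continuity. Requiring in addition that the rule come from convex regularization loses nothing more.

Theorems 3.1 and 3.2 extend to LPs with free variables. Split each free variable into a difference of nonnegative ones, construct the regularizer for the split problem, and minimize it over all splittings of $x$. Theorem 4.1(a) does not assume $x(b)\ge0$. Hence $f(k)$ is also the optimal bound for continuous solution rules for a linear system $Ax=b$ without sign constraints. We have not treated upper bounds on the variables, except insofar as their slacks are counted among the nonzeros.

Our constructions enumerate cells and solve sparsest-solution problems, which are NP-hard in general [Nat95]. They describe what convexity permits and do not give a practical algorithm.

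Two gaps remain. For nonpolyhedral regularizers with nonunique minimizers, the solution map need not have a continuous selection, and our upper and lower bounds differ by $k-1$. For regularizers that depend on $A$ alone, the bound $k^2$ is optimal within a factor of two, but we have not determined the best constant.
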